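\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}

\title{Dominant Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy

\maketitle

\begin{abstract}
We ask whether one orientation of a graph can be optimal for all measures of in-degree imbalance at once. Deciding this is $\Theta_2^p$-complete for planar graphs of maximum degree $3$. It is polynomial for bipartite graphs, and so is finding a minimum entropy orientation of such a graph. Our main result is that the vertices of every graph can be ordered in polynomial time so that, for every $k$, the first $2k-1$ vertices cover at least as many edges as any $k$ vertices. This gives a single orientation within $\log(2-1/\tau)$ bits of the minimum for every R\'enyi entropy, where $\tau$ is the vertex cover number. With parallel edges allowed, this bound is best possible for every $\tau$.
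\end{abstract}

{\noindent {\bf Keywords:}
Entropy; Graph orientation; Majorization; Partial vertex cover; Simultaneous approximation
}

\section{Introduction}

By a graph we mean a finite loopless multigraph $G=(V,E)$ with $n$ vertices and $m \geq 1$ edges, given by the list of its edges. A set $S \subseteq V$ {\em covers} the edges that have an endpoint in $S$. We write $e(S)$ for the number of these edges, and $\tau$ for the least size of a set covering all edges. An orientation $\vec G$ of $G$, with in-degrees $\rho(v)$, defines the distribution $p_v := \rho(v)/m$. Its {\em R\'enyi entropy of order $q$} is
$$
H_q(\vec G) := \frac{1}{1-q} \log \sum_{v \in V} p_v^{\,q},
$$
where logarithms are binary and the orders $0$, $1$ and $\infty$ are obtained as limits. Let $\OPT_q(G)$ be the minimum of $H_q$ over all orientations of $G$. Thus $\OPT_0(G) = \log \tau$, while $\OPT_\infty(G)$ is determined by the maximum degree.

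The case $q=1$ is the {\em minimum entropy orientation} problem (MINEO) of Cardinal, Fiorini, and Joret~\cite{CFJ08}. They proved that it is NP-hard on planar graphs, and that a {\em biased} orientation, which directs every edge toward an endpoint of larger degree, is within $1$ bit of the optimum; see also~\cite{CFJ12}, and~\cite{INNW26} for a recent use in graph compression. They observed that their reduction uses only one property of the entropy: it decreases when the in-degree sequence goes up in the dominance order. The reduction thus applies to all balance measures with this property. We ask whether these measures can also be {\em optimized} together.

Let $L_{\vec G}(k)$ be the sum of the $k$ largest in-degrees of $\vec G$, with $L_{\vec G}(k) := m$ for $k > n$. Linear interpolation extends $L_{\vec G}$ to a concave function on $[0,\infty)$. For $c \geq 1$, we say that $\vec G$ {\em $c$-dominates} $\vec G'$ if
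$$
L_{\vec G}(ck) \geq L_{\vec G'}(k) \qquad \textrm{for every integer } k \geq 1.
$$
An orientation is {\em $c$-dominant} if it $c$-dominates all orientations of $G$, and {\em dominant} if it is $1$-dominant. A dominant orientation minimizes every Schur-concave function of the in-degrees. A $c$-dominant one is within $\log c$ bits of $\OPT_q(G)$ for every $q$ (Lemma~\ref{lem-renyi}).

At the balanced end of the dominance order there is no conflict between measures: every graph has an orientation dominated by all others (see Frank and Murota~\cite{FM20}). Dominant orientations, however, need not exist. In the claw with each edge subdivided once, only the center can have in-degree $3$, but the unique minimum vertex cover omits it. Moreover, no constant $c$ makes all biased orientations $c$-dominant. (Take $k$ disjoint stars with $k$ leaves each, and join $k$ new vertices to all the leaves. Then $\tau \leq 2k$, yet a biased orientation gives positive in-degree to all $k^2$ leaves.)

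We show in Section~\ref{sec-hardness} that deciding whether a dominant orientation exists is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with non-adaptive queries to an NP oracle. This holds for simple planar graphs of maximum degree $3$. For bipartite graphs the question is polynomial, and so is MINEO itself (Section~\ref{sec-bipartite}). The application given for MINEO in~\cite{CFJ08}, haplotyping with at most one unknown symbol per haplotype, concerns subgraphs of hypercubes. It can therefore be solved exactly.

Section~\ref{sec-approx} contains the main result. Every graph has a vertex ordering, computable in polynomial time, whose first $2k-1$ vertices cover at least as many edges as any $k$ vertices, for every $k$. Hence every graph has a $(2-1/\tau)$-dominant orientation. For each $\tau$, bipartite graphs with parallel edges show that this is best possible, even with unlimited computing time and even if only R\'enyi entropies are considered. So the supremum of the loss incurred by using one orientation for all orders is exactly $1$ bit. We also determine how much must be conceded in order to stay closer to one preferred orientation.

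We close the introduction with the most closely related work, which concerns {\em partial vertex cover}. Covering a prescribed number of edges with few vertices can be approximated within a factor $2$~\cite{BY01,GKS04}. When one ordering must serve for all prescribed numbers, the doubling method of Lin, Nagarajan, Rajaraman, and Williamson~\cite{LNRW10} gives a factor $4$, or $8$ in polynomial time. It allows vertex weights, which we do not consider. Similar methods approximate all norms of the cover times at once~\cite{GGKT08,GMS23}, and another form of approximate dominance was studied by Goel and Meyerson~\cite{GM06}. Without weights, the bound $2k$ can be extracted from Clarkson's primal-dual algorithm~\cite{C83}, as we recall in the proof of Theorem~\ref{th-tradeoff}; a primal-dual approach to minimum sum vertex cover appears in~\cite{ITT12}. Clarkson's ordering does not attain the exact bound $2k-1$, for which we need an additional argument based on Hall's theorem.

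\section{Hardness}
\label{sec-hardness}

For an integer $k \geq 0$, let $C_k(\vec G) := \sum_{v \in V} \min\{\rho(v),k\}$. The next lemma expresses the familiar fact that conjugation of partitions reverses dominance.

\begin{lemma}
\label{lem-conjugate}
An orientation is dominant if and only if it minimizes each of $C_1, \dots, C_m$.
\end{lemma}
\begin{proof}
With $j$ and $k$ ranging over the non-negative integers, we have
$$
m - C_k(\vec G) = \max_j \big( L_{\vec G}(j) - jk \big)
\quad \textrm{and} \quad
L_{\vec G}(j) = \min_k \big( jk + m - C_k(\vec G) \big).
$$
Hence $L_{\vec G} \geq L_{\vec G'}$ if and only if $C_k(\vec G) \leq C_k(\vec G')$ for all $k$. For $k=0$ and $k>m$, the value of $C_k$ does not depend on the orientation.
\end{proof}

Consequently, $G$ has a dominant orientation if and only if
\begin{equation}
\label{eq-test}
\min_{\vec G} \sum_{k=1}^m C_k(\vec G) = \sum_{k=1}^m \min_{\vec G} C_k(\vec G).
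\end{equation}

\begin{theorem}
\label{th-hard}
Deciding whether a graph has a dominant orientation is $\Theta_2^p$-complete, even for simple planar graphs of maximum degree $3$.
\end{theorem}
\begin{proof}
Each minimum in~\eqref{eq-test} is an integer between $0$ and $m^2$, and can be found by comparing it in parallel with all possible values. Thus the problem is in $\Theta_2^p$.

Let $\alpha$ denote the independence number. Hemaspaandra, Spakowski, and Vogel~\cite{HSV05} proved that it is $\Theta_2^p$-complete to decide whether a given vertex $r$ of a simple graph $F$ belongs to some minimum vertex cover, that is, whether $\alpha(F-r) = \alpha(F)$. We first modify $(F,r)$ by operations that add the same amount to both sides of this equation.

Attach a path $r w r'$ with two new vertices, and let $r'$ take the role of $r$. This adds $1$ to both sides. From now on $r$ is a leaf whose neighbor $w$ has degree $2$. Draw $F$ in the plane so that only disjoint edges cross and $rw$ is not crossed. Replace each crossing by the crossover gadget of Garey, Johnson, and Stockmeyer~\cite{GJS76}. This is a fixed plane graph which, when substituted for two disjoint edges of any graph, raises $\alpha$ by a fixed constant (see also~\cite{GJKM20}).

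Next, replacing a vertex by a path $v_1v_0v_2$ and distributing its neighbors between $v_1$ and $v_2$ raises $\alpha$ by $1$. We use this operation, respecting the embedding, to bring all degrees down to at most $3$. Finally, we subdivide every edge other than $rw$ four times, which raises $\alpha$ by $2$ per edge. These three operations do not involve $rw$, so they have the same effect on $F$ and on $F-r$.

For each vertex $v$ of degree $3$ in the resulting graph $F$, choose a neighbor $v'$, called its {\em partner}. The pairs $\{v,v'\}$ are disjoint, and no edge joins a pair to another pair or to $r$. We obtain $G$ from $F$ as follows. Attach one pendant path of length $2$ to each partner, and two such paths to $r$. To every other vertex of degree less than $3$, attach leaves until its degree is $3$. The graph $G$ is simple and planar, its maximum degree is $3$, and its vertices of degree $3$ are exactly those of $F$.

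\begin{claim}
\label{claim-disjoint}
$G$ has a dominant orientation if and only if some maximum independent set of $F$ is disjoint from some maximum independent set of $G$.
\end{claim}
\begin{proof}
In any orientation, the vertices of in-degree $3$ form an independent set $A$ of $F$, those of in-degree $0$ form an independent set $B$ of $G$, and $A \cap B = \emptyset$. We have $C_1 = n - |B|$, $C_2 = m - |A|$, and $C_k = m$ for $k \geq 3$. Conversely, given two such disjoint independent sets, we can direct all edges at $A$ inward and all edges at $B$ outward. Taking one of the sets empty shows that the minima of $C_1$ and $C_2$ are $n - \alpha(G)$ and $m - \alpha(F)$. Now apply Lemma~\ref{lem-conjugate}.
\end{proof}

\begin{claim}
\label{claim-root}
An independent set $A$ of $F$ is disjoint from some maximum independent set of $G$ if and only if $r \notin A$.
\end{claim}
\begin{proof}
Partition the vertices of $G$ into parts of four kinds: a vertex of $F$ together with the leaves attached to it; the two new vertices of a pendant path; a pair $\{v,v'\}$; and $\{r\}$. Let $B$ consist of all leaves of $G$, the vertex $r$, and an arbitrary vertex of each pair. Then $B$ is independent and meets every part in a maximum independent set of that part. Hence $B$ is maximum, and every maximum independent set of $G$ contains $r$. If $r \notin A$, we make $B$ disjoint from $A$ by choosing in each pair a vertex outside $A$.
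\end{proof}

By the two claims, $G$ has a dominant orientation if and only if $\alpha(F-r) = \alpha(F)$.
\end{proof}

If we attach leaves to $r$ instead of paths, the same argument shows that a dominant orientation always exists, and that its vertices of in-degree $3$ form a maximum independent set of $F$. Finding a dominant orientation is thus NP-hard even when one is known to exist.

\section{Bipartite graphs}
\label{sec-bipartite}

The largest possible value of $L_{\vec G}(k)$ is the largest number of edges covered by $k$ vertices. Computing this number is NP-hard on bipartite graphs~\cite{AS14,JV15}, so the definition of a dominant orientation does not give an efficient test. Condition~\eqref{eq-test} does, because both of its sides involve only sums of concave functions of the in-degrees.

\begin{theorem}
\label{th-bipartite}
Given a bipartite graph $G$ and a concave function $\varphi : \{0, \dots, m\} \to \mathbb{Q}$, an orientation minimizing $\sum_{v} \varphi(\rho(v))$ can be found in polynomial time, by one minimum cut computation.
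\end{theorem}

\begin{cor}
\label{cor-bipartite}
On bipartite graphs, one can in polynomial time solve MINEO, and find a dominant orientation or decide that there is none.
\end{cor}

The network below is of the layered type used by Ishikawa~\cite{I03} for problems with linearly ordered labels.

\begin{proof}[Proof of Theorem~\ref{th-bipartite}]
Let $w_k := 2\varphi(k) - \varphi(k-1) - \varphi(k+1) \geq 0$ for $1 \leq k < m$. The function $j \mapsto \varphi(j) - \sum_k w_k \min\{j,k\}$ is affine, and the in-degrees sum to $m$. So we have to minimize $\sum_k w_k C_k$. We claim that
\begin{equation}
\label{eq-chain}
\min_{\vec G} \sum_{k=1}^{m-1} w_k C_k(\vec G)
= \min_{V \supseteq S_1 \supseteq \dots \supseteq S_{m-1}} \ \sum_{k=1}^{m-1} w_k \big( k|S_k| + m - e(S_k) \big).
\end{equation}
Given an orientation, let $S_k := \{v : \rho(v) > k\}$. Then $C_k$ equals $k|S_k|$ plus the number of arcs with head outside $S_k$, and this number is at least $m - e(S_k)$. Conversely, given a chain of sets, direct every edge toward an endpoint that lies in the larger number of sets. Every edge covered by $S_k$ then has its head in $S_k$, so $C_k \leq k|S_k| + m - e(S_k)$. This proves~\eqref{eq-chain}.

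Let $A$ and $B$ be the two sides of $G$. Create a source $s$, a sink $t$, and a node $v_k$ for each $v \in V$ and $1 \leq k < m$. A cut encodes sets $S_k$ as follows: $a \in A$ belongs to $S_k$ if $a_k$ is on the sink side, and $b \in B$ belongs to $S_k$ if $b_k$ is on the source side. Add arcs $(s,a_k)$ and $(b_k,t)$ of capacity $kw_k$. For each edge $ab$, add an arc $(a_k,b_k)$ of capacity $w_k$; it is cut exactly when $S_k$ does not cover $ab$. Finally, add arcs $(a_k,a_{k+1})$ and $(b_{k+1},b_k)$ of infinite capacity. The finite cuts correspond exactly to the chains, and their capacities are the sums on the right of~\eqref{eq-chain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-bipartite}]
Theorem~\ref{th-bipartite} evaluates both sides of~\eqref{eq-test}. If they agree, an orientation attaining the left-hand side is dominant.

For MINEO we take $\varphi(j) = -j \log j$, and only the precision needs attention. The objective is $-\log \prod_v \rho(v)^{\rho(v)}$, and the product is a positive integer not exceeding $m^m$. Distinct objective values therefore differ by at least $m^{-m}$. Since $C_k \leq m$, it suffices to replace each $w_k$ by a non-negative rational within $m^{-m-2}/4$ of it.
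\end{proof}

We note that a dominant orientation of a simple bipartite graph is, in the language of Greene--Kleitman theory, a clique partition of its line graph that is $k$-saturated for all $k$. Chow, Fan, Goemans, and Vondr\'ak~\cite{CFGV03} studied such partitions for the graphs of Young diagrams.

\section{Approximation}
\label{sec-approx}

We return to arbitrary graphs. The following lemma converts approximate dominance into bits.

\begin{lemma}
\label{lem-renyi}
If $\vec G$ $c$-dominates $\vec G'$, then $H_q(\vec G) \leq H_q(\vec G') + \log c$ for every $q \in [0,\infty]$.
\end{lemma}
\begin{proof}
Since $L_{\vec G}$ is concave and $L_{\vec G'}$ is affine between consecutive integers, $L_{\vec G}(cs) \geq L_{\vec G'}(s)$ holds for all real $s \geq 0$. Sort the two distributions $p$ and $p'$ in non-increasing order and pad them with zeros. The functions $f(s) := p_{\lceil s \rceil}$ and $g(s) := p'_{\lceil s/c \rceil}/c$ are non-increasing on $(0,cn]$, both have integral $1$, and $\int_0^s f \geq \int_0^s g$ for all $s$. By the Hardy--Littlewood--P\'olya inequality~\cite{MOA11}, $\int \varphi(f) \leq \int \varphi(g)$ for every continuous concave $\varphi$. Take $\varphi(z) = z^q$ if $0<q<1$ and $\varphi(z) = -z^q$ if $1<q<\infty$, and use $\int g^q = c^{1-q} \sum_v (p'_v)^q$. The three remaining orders follow by taking limits.
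\end{proof}

\begin{theorem}
\label{th-order}
The vertices of every graph can be ordered in polynomial time so that, for every $k \geq 1$, the first $\min\{2k-1,n\}$ vertices cover at least as many edges as any set of at most $k$ vertices.
\end{theorem}

Direct each edge toward its earlier endpoint in this ordering. The resulting orientation $\vec G$ satisfies $L_{\vec G}(2k-1) \geq L_{\vec G'}(k)$ for every orientation $\vec G'$, and $L_{\vec G}(2\tau-1) = m$. As $(2-1/\tau)k \geq \min\{2k-1, 2\tau-1\}$, we obtain:

\begin{cor}
\label{cor-order}
A $(2-1/\tau)$-dominant orientation $\vec G$ can be found in polynomial time. It satisfies $H_q(\vec G) \leq \OPT_q(G) + \log(2-1/\tau)$ for all $q \in [0,\infty]$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{th-order}]
For $x \in \mathbb{R}^E$, let $x(v)$ be the total weight of the edges incident to $v$. For $T \subseteq V$, let $x(\partial T)$ be the total weight of the edges with exactly one endpoint in $T$, and let $d_T(v)$ be the degree of $v \notin T$ in $G-T$. A pair $(x,\lambda)$ is {\em $T$-admissible} if
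\begin{equation}
\label{eq-lp}
\begin{array}{l@{\qquad}l}
0 \leq x_e \leq 1 & \textrm{for every edge $e$, with $x_e = 1$ if $T$ does not cover $e$;}\\[1ex]
x(v) \leq \lambda & \textrm{for every vertex $v$, with equality if $v \in T$.}
\end{array}
\end{equation}
Admissible pairs with enough weight on the boundary of $T$ will serve as certificates.

\begin{claim}
\label{claim-certificate}
If $(x,\lambda)$ is $T$-admissible and $x(\partial T) \geq \lambda$, then $e(S) \leq e(T)$ whenever $2|S| - 1 \leq |T|$.
\end{claim}
\begin{proof}
Let $D := \sum_{e \in E} (1-x_e)$. Only edges covered by $T$ contribute to $D$, and these edges have total weight $(\lambda|T| + x(\partial T))/2$. The edges covered by $S$ have total weight at most $\lambda|S|$. Hence
$$
e(S) \leq D + \lambda|S| \leq D + \frac{\lambda(|T|+1)}{2} \leq D + \frac{\lambda|T| + x(\partial T)}{2} = e(T),
$$
as claimed.
\end{proof}

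The key point is that minimizing $\lambda$ produces a good next vertex.

\begin{claim}
\label{claim-hall}
Suppose that $G-T$ has an edge, and let $(x,\lambda)$ be a $T$-admissible pair with $\lambda$ minimum. Let $Z := \{z \notin T : x(z) = \lambda\}$. Then $\sum_{z \in Z} d_T(z) \geq \lambda \geq 1$.
\end{claim}
\begin{proof}
We have $\lambda \geq 1$ because some edge has weight $1$. Suppose that $\sum_{z \in Z} d_T(z) < \lambda$. Let $F$ be the spanning subgraph formed by the edges of positive weight that are covered by $T$. For $X \subseteq T \cup Z$, let $N(X)$ be the set of vertices, possibly in $X$, that have a neighbor in $X$ in the graph $F$. Counting each edge of $F$ at a vertex of $X$ from its other endpoint, we get
$$
\lambda |N(X)| \ \geq\ \sum_{v \in X} \ \sum_{e \in E(F),\, e \ni v} x_e
\ =\ \lambda|X| - \sum_{z \in X \cap Z} d_T(z) \ >\ \lambda(|X|-1).
$$
Thus $|N(X)| \geq |X|$. By Hall's theorem, there is an injection $\pi : T \cup Z \to V$ such that every $v \in T \cup Z$ is joined to $\pi(v)$ by an edge $e_v$ of $F$.

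The arcs $(v,\pi(v))$ form vertex-disjoint directed cycles and paths. All their vertices lie in $T \cup Z$, except the last vertex of each path. Starting from $g := 0 \in \mathbb{R}^E$, add $1/2$ to $g_{e_v}$ for every vertex $v$ on a cycle. On each path, add $1$ to $g$ on the first edge, the third edge, and so on. Then $g$ is non-negative, is supported on $F$, and satisfies $g(v) = 1$ for all $v \in T \cup Z$. Every other vertex has $x(v) < \lambda$. Hence $(x - \epsilon g, \lambda - \epsilon)$ is $T$-admissible for small $\epsilon > 0$, contrary to the choice of $\lambda$.
\end{proof}

We build the ordering one vertex at a time, and let $T$ be the set of vertices already placed. Initially $T = \emptyset$, and $x \equiv 1$ with $\lambda$ equal to the maximum degree is admissible. While $G-T$ has an edge, minimize $\lambda$ subject to~\eqref{eq-lp}, which is a linear program. The set $Z$ of Claim~\ref{claim-hall} is not empty. Append a vertex $z \in Z$ for which $d_T(z)$ is largest, and let $T' := T \cup \{z\}$.

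The pair $(x,\lambda)$ is $T'$-admissible, so the next linear program is feasible. Let us check that $x(\partial T') \geq \lambda$. The $d_T(z)$ edges of $G-T$ at $z$ have weight $1$ and leave $T'$, so we are done if $d_T(z) \geq \lambda$. Otherwise, Claim~\ref{claim-hall} provides a second vertex $z' \in Z$. The edges between $z'$ and $T$ also leave $T'$, and their total weight is $\lambda - d_T(z')$. By the choice of $z$,
$$
x(\partial T') \geq d_T(z) + \lambda - d_T(z') \geq \lambda .
$$
Claim~\ref{claim-certificate} therefore applies to every non-empty prefix constructed in this way. Once $T$ covers all edges, we append the remaining vertices in any order; the longer prefixes cover all edges too.
\end{proof}

Corollary~\ref{cor-order} cannot be improved for any $\tau$. The example adapts the rent-or-buy lower bound from the theory of online algorithms~\cite{KMRS88}, with the order $q$ in the role of the unknown stopping time.

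\begin{theorem}
\label{th-tight}
For every integer $\tau \geq 1$ and every $\epsilon > 0$, there is a bipartite graph $G$, with parallel edges and vertex cover number $\tau$, in which every orientation $\vec G$ satisfies
$$
H_q(\vec G) \geq \OPT_q(G) + \log(2-1/\tau) - \epsilon
$$
for some $q \in (0,1)$.
\end{theorem}
\begin{proof}
Let $N := 2\tau+1$, and let $R$ be a large integer. For $1 \leq i \leq N$, put
$$
M_i := 2^{R^{2N} - R^{2i}} \quad \textrm{and} \quad q_i := R^{-2i-1}.
$$
Take a set $B$ of $\tau$ vertices and further vertices $u_1, \dots, u_N$. Join $u_i$ to each vertex of $B$ by $M_i$ parallel edges. Since $\tau M_1 \leq m \leq \tau N M_1$, we have, as $R \to \infty$,
\begin{equation}
\label{eq-scales}
q_i \to 0, \qquad \Big( \frac{M_i}{2m} \Big)^{q_i} \to 1, \qquad \Big( \frac{\tau M_j}{m} \Big)^{q_i} \to 0 \quad \textrm{for } j > i.
\end{equation}
Directing all edges away from $B$, or all edges toward $B$, shows that $\OPT_{q_i}(G) \leq \log \min\{i,\tau\} + o(1)$. For an arbitrary orientation $\vec G$, let $T_i := \{v : \rho(v) \geq M_i/2\}$. By~\eqref{eq-scales},
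\begin{equation}
\label{eq-loss}
H_{q_i}(\vec G) - \OPT_{q_i}(G) \geq \log \frac{|T_i|}{\min\{i,\tau\}} - o(1),
\end{equation}
uniformly over all orientations.

We have $T_1 \subseteq \dots \subseteq T_N$. For $j \leq i$ and $b \in B$, at least one of $u_j$ and $b$ lies in $T_i$. So $T_i$ contains either $B$ or all of $u_1, \dots, u_i$. If no $T_i$ contains $B$, then $|T_N| \geq N > 2\tau$. Otherwise, let $i$ be the first index with $B \subseteq T_i$. Then $T_i$ also contains $u_1, \dots, u_{i-1}$, and
$$
|T_i| \geq \tau + i - 1 \geq (2-1/\tau) \min\{i,\tau\}.
$$
In both cases~\eqref{eq-loss} gives the result for large $R$.
\end{proof}

In particular, $2k-1$ cannot be lowered in Theorem~\ref{th-order} for even one value of $k$, as this would improve Corollary~\ref{cor-order} for $\tau = k$. The orders $q_i$ are close to $0$, so the theorem says nothing about approximating the Shannon entropy alone.

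Parallel edges are not needed to approach one bit. Fix $\eta > 0$, multiply all the $M_i$ by a large constant, and replace each vertex by a block of $s$ vertices. Replace each bundle of $M_i$ edges by a simple $M_i$-regular bipartite graph with second singular value at most $\eta M_i/2$; these exist for suitable large $s$. By the expander mixing lemma~\cite{HLW06}, any two sets of $\lceil \eta s \rceil$ vertices on opposite sides of such a graph together contain a vertex of in-degree at least $\eta M_i/4$. Define $T_i$ with this threshold. For every bundle of index at most $i$, it then contains at least $(1-\eta)s$ vertices of one of the two blocks. The estimates for $H_{q_i}$ and $\OPT_{q_i}$ both shift by $\log s$, and the proof gives a loss of at least $\log\big((1-\eta)(2-1/\tau)\big) - o(1)$.

Finally, suppose that one orientation $\vec G_0$ is preferred, for instance because it has minimum entropy. We can move closer to it at the expense of the others. The exchange rate is the one known for rent-or-buy with a prediction~\cite{PSK18}, and we obtain it by tilting a primal-dual algorithm toward the preferred solution, in the spirit of~\cite{BMS20}.

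\begin{theorem}
\label{th-tradeoff}
Let $1 < a \leq b$ satisfy $1/a + 1/b = 1$. Every orientation $\vec G_0$ of a graph is $a$-dominated by some $b$-dominant orientation. For each such $a$, this fails on some bipartite graph with parallel edges if $b$ is replaced by any smaller number.
\end{theorem}
\begin{proof}
Give each edge a weight, initially $0$. An edge of weight $y$ puts a load $y/a$ on its head in $\vec G_0$ and a load $y/b$ on its tail. Raise the weights of all uncovered edges at the same rate. Whenever a vertex with an uncovered edge has load $1$, append it to the ordering, which covers its edges; ties are handled one vertex at a time. Stop when all edges are covered, and let $\vec G$ direct each edge toward the vertex that covered it. No load ever exceeds $1$.

Let $T_i$ be the set of the first $i$ vertices. Edges are covered in non-decreasing order of their final weights, which are positive, and the edges covered in one step have equal weights. The edges covered by $T_i$ have total weight at least $i$, because they supply all the load on $T_i$. Consequently, a set of edges of total weight at most $i + \theta$, with $0 \leq \theta \leq 1$, has at most
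$$
(1-\theta)\, e(T_i) + \theta\, e(T_{i+1}) \leq L_{\vec G}(i+\theta)
$$
elements, where $e(T_i) := m$ beyond the last step. The edges entering $k$ given vertices in $\vec G_0$ have total weight at most $ak$. Since $a \leq b$, all the edges incident to $k$ given vertices have total weight at most $bk$. This proves the first assertion.

For the second, take the graph of Theorem~\ref{th-tight} and let $\vec G_0$ direct all edges toward $B$. An orientation that $a$-dominates $\vec G_0$ has at most $a\tau < N$ vertices of positive in-degree. So, with the sets $T_i$ of that proof, there is a first index $i$ with $B \subseteq T_i$, and $\tau + i - 1 \leq |T_i| \leq a\tau$. Hence
$$
\frac{|T_i|}{i} \geq 1 + \frac{\tau-1}{(a-1)\tau+1},
$$
which tends to $a/(a-1) = b$ as $\tau \to \infty$. We conclude by~\eqref{eq-loss} and Lemma~\ref{lem-renyi}.
\end{proof}

Thus, for every $\epsilon \in (0,1]$, some orientation is within $\epsilon$ bits of the minimum Shannon entropy and within $-\log(1-2^{-\epsilon})$ bits of $\OPT_q(G)$ for every $q$.

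For $a=b=2$ the procedure above is Clarkson's algorithm~\cite{C83}. To see that it does not prove Theorem~\ref{th-order}, take a triangle with each side tripled, attach a leaf to each of its vertices, and add a disjoint star with six leaves. The procedure begins with the three vertices of the triangle. They cover $12$ edges, whereas two vertices can cover $13$.

\end{document}
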